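\documentclass[11pt,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\ground}{\operatorname{\sf ground}}
\newcommand{\lfp}{\operatorname{\sf lfp}}
\newcommand{\gfp}{\operatorname{\sf gfp}}
\newcommand{\CGL}{\operatorname{CGL}}
\newcommand{\CW}{\operatorname{CW}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\WO}{\mathcal{W}}
\newcommand{\up}{\!\uparrow\!}
\newcommand{\ock}{\omega_1^{\mathrm{CK}}}

\begin{document}

\pagestyle{plain}

\title{The Exact Heights of Level Mappings for the Maximally Circular
Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hitzler characterized the maximally circular well-founded model of a normal
logic program by level mappings into an unspecified countable ordinal, and as
an alternating fixed point. We determine exactly which ordinals these
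characterizations require for finite programs with function symbols. Let
$\sigma$ be the least $\Sigma^1_1$-reflecting ordinal. The least ordinals into
which the level mappings can be taken are exactly the $\alpha\leq\sigma$ which
are not of the form $\rho$, $\rho+1$ or $\rho+2$ with $\rho$
$\Pi^1_1$-reflecting. The lengths of the alternating fixed point iteration are
exactly the $\alpha\leq\sigma$ which are not $\Pi^1_1$-reflecting. The sets of
numbers definable under this semantics are exactly the $\Game\Sigma^0_2$ sets,
so it is strictly more expressive than the well-founded semantics.
\end{abstract}

\section{Introduction}

Several declarative semantics for logic programs with negation can be described
by assigning ordinals, called levels, to ground atoms, and asking that every
truth value be justified by literals of smaller, or at least not greater, level.
Hitzler and Wendt \cite{HW05} gave such descriptions for the Fitting semantics
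\cite{Fit85} and the well-founded semantics \cite{GRS91}. The latter allows
falsehood to be justified along positive cycles, and Hitzler \cite{Hit05} asked
what happens if this privilege is given to truth instead. The outcome is the
\emph{maximally circular well-founded} (\emph{maxwf}) model. His main theorem
says that it is the greatest model which admits a level mapping of the new kind,
and that it is an alternating fixed point in the style of Van Gelder
\cite{Gel89}.

That theorem does not say how many levels are needed, or how long the
alternation takes. For the well-founded semantics, the first non-recursive
ordinal $\ock$ suffices in both respects, and the model is a $\Pi^1_1$ set
\cite{Sch95}. The two theories look so much alike that one might expect the same
of the maxwf model.

We will show that the answer is quite different, and we will give it in full.
Programs are finite and may contain function symbols. Call the least ordinal
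into which a level mapping for the maxwf model can be taken the \emph{height} of
the program, and the closure ordinal of the alternating iteration its
\emph{length}. Let $\sigma$ be the least $\Sigma^1_1$-reflecting ordinal, which
is much larger than $\ock$. Then heights and lengths are at most $\sigma$, and
this bound is attained. Not all smaller ordinals occur, however. For each
$\Pi^1_1$-reflecting $\rho<\sigma$, the three ordinals $\rho$, $\rho+1$ and
$\rho+2$ are not heights, and $\rho$ is not a length. There are no other
exceptions. We also identify the definable sets, and conclude that maxwf queries
cannot be effectively translated into well-founded ones.

The bound $\sigma$ and the definable sets rest on the classical theory of
$\Sigma^1_1$ inductive definitions \cite{Gri71,RA74,Mos09}, which applies once
programs are seen to simulate such definitions. Most of our work goes into the
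exact lists of heights and lengths. For these we have to control every auxiliary
atom of a program, and for $\rho+2$ we need a separation argument. Function
symbols are essential, since without them heights and lengths are finite. One
constant and one unary function symbol suffice for all our constructions.

Section~\ref{sec:prelim} fixes notation, recalls Hitzler's theorem with a small
correction, and lists the results from definability theory which we use.
Section~\ref{sec:levels} proves the upper bound. In Section~\ref{sec:names} we
construct operators with prescribed closure ordinals, and in
Section~\ref{sec:gaps} we establish the gaps. Section~\ref{sec:programs} turns
operators into programs and ends with the main result, Theorem~\ref{theo:main}.
Related work and open questions are discussed in the last two sections.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{program} $P$ is a finite set of clauses
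$A\gets A_1,\dots,A_n,\lnot B_1,\dots,\lnot B_m$ over a first-order language
with at least one constant. The $A_i$ are the \emph{positive} and the $B_j$ the
\emph{negated} body atoms. We write $B_P$ for the Herbrand base, and by a
\emph{ground clause} we mean a member of $\ground(P)$, the set of ground
instances of clauses of $P$. For a set $I$ of ground literals let
$I^+=I\cap B_P$ and $I^-=\{A\mid\lnot A\in I\}$. A literal is \emph{true} in $I$
if it belongs to $I$, and \emph{false} in $I$ if its complement does. We call
$I$ an \emph{interpretation} if $I^+\cap I^-=\emptyset$. An interpretation is a
\emph{model} if it contains the head of each ground clause whose body literals
it contains.

For a monotonic operator $\Theta$ on a power set, let
$\Theta\up\alpha=\bigcup_{\beta<\alpha}\Theta(\Theta\up\beta)$. The
\emph{closure ordinal} $|\Theta|$ is the least $\alpha$ with
$\Theta\up\alpha=\lfp(\Theta)$. All ordinals in this paper are countable.

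For $X\subseteq B_P$, let $\CGL_P(X)$ be the greatest set $G\subseteq B_P$ such
that each atom in $G$ heads a ground clause whose positive body atoms are in $G$
and whose negated body atoms are outside $X$. This is the greatest fixed point
of the immediate consequence operator of the Gelfond--Lifschitz reduct $P/X$.
The operator $\CGL_P$ is antitonic, so $\CGL_P^2$ is monotonic, and
$\gfp(\CGL_P^2)=\CGL_P(\lfp(\CGL_P^2))$.

Let $I$ be any set of ground literals. Then $F_P(I)$ is the set of atoms $A$
such that every ground clause with head $A$ has a body literal which is false in
$I$. A set $S\subseteq B_P$ is \emph{self-founded} with respect to $I$ if each
atom in $S$ heads a ground clause whose positive body atoms are in $S\cup I^+$
and whose negated body atoms are in $I^-$. Let $S_P(I)$ be the union of all such
sets, which is again self-founded, and put
$$C_P(I)=S_P(I)\cup\lnot F_P(I).$$
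This operator is monotonic, and $M_P=\lfp(C_P)$ is the \emph{maxwf model} of $P$.

\begin{remark}
In \cite{Hit05}, self-founded sets must also be consistent with $I$, and the
resulting operator $\CW_P$ is stated to be monotonic. This needs correcting. For
the program $p\gets p$ we have $\CW_P(\emptyset)=\CW_P(\{p\})=\{p\}$ and
$\CW_P(\{\lnot p\})=\{\lnot p\}$, so there is no least fixed point. The proofs
in \cite{Hit05} work with the iterates of $\CW_P$ from $\emptyset$. These
coincide with the iterates of $C_P$, because the latter are consistent by
Lemma~\ref{lem:iter} below. So $M_P$ is the intended model.
\end{remark}

An \emph{$I$-partial level mapping into $\alpha$}, for an interpretation $I$, is
a function $l:I^+\cup I^-\to\alpha$. We put $l(\lnot A)=l(A)$.

\begin{definition}[\cite{Hit05}]
$P$ \emph{satisfies} (CW) with respect to $I$ and $l$ if the following hold.
\begin{description}
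\item[\rm(Ci)] Each $A\in I^+$ heads a ground clause
$A\gets A_1,\dots,A_n,\lnot B_1,\dots,\lnot B_m$ with $A_i,\lnot B_j\in I$,
$l(A_i)\leq l(A)$ and $l(B_j)<l(A)$ for all $i$ and $j$.
\item[\rm(Fii)] For $A\in I^-$, each ground clause with head $A$ has a body
literal $K$ which is false in $I$ and satisfies $l(K)<l(A)$.
\end{description}
\end{definition}

We code ground literals effectively by natural numbers, and fix a primitive
recursive bijective pairing $\langle\cdot,\cdot\rangle$, with
$\langle x,y,z\rangle=\langle x,\langle y,z\rangle\rangle$. An operator $\Theta$
on subsets of $\omega$ is $\Sigma^1_1$ if the relation $n\in\Theta(X)$ is
(lightface) $\Sigma^1_1$. In this sense $C_P$ is $\Sigma^1_1$. Linear orderings
are reflexive orderings of subsets of $\omega$, coded as subsets of $\omega$.

Let $\LL_\alpha$ be the $\alpha$th level of the constructible hierarchy. A limit
ordinal $\alpha>\omega$ is \emph{admissible} if no function which is $\Sigma_1$
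over $\LL_\alpha$, with parameters, maps a smaller ordinal cofinally into
$\alpha$. The least admissible ordinal above $\alpha$ is $\alpha^+$. A formula of
set theory is $\Sigma^1_1$ ($\Pi^1_1$) if it consists of existential (universal)
second-order quantifiers, possibly none, followed by a first-order formula. Over
$\LL_\alpha$ these quantifiers range over all subsets of $\LL_\alpha$.

Let $\Gamma$ be the class of first-order, of $\Sigma^1_1$, or of $\Pi^1_1$
formulae. An ordinal $\alpha>0$ is \emph{$\Gamma$-reflecting} if every
$\Gamma$-formula with parameters which holds in $\LL_\alpha$ also holds in some
$\LL_\beta$, $0<\beta<\alpha$, which contains the parameters. Throughout,
$\sigma$ is the least $\Sigma^1_1$-reflecting ordinal. It is countable
\cite{RA74}, and the least $\Pi^1_1$-reflecting ordinal lies strictly between
$\ock$ and $\sigma$ \cite{Aan74}; see also \cite{Agu19}.

\subsection*{Some Results}

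The theorem which we want to sharpen is the following. A short proof will fall
out of Section~\ref{sec:levels}.

\begin{theorem}[\cite{Hit05}]\label{theo:hitzler}
$M_P$ is the greatest model $I$ of $P$ such that $P$ satisfies (CW) with respect
to $I$ and some $I$-partial level mapping. Moreover,
$M_P=\lfp(\CGL_P^2)\cup\lnot\left(B_P\setminus\gfp(\CGL_P^2)\right)$.
\end{theorem}

\begin{definition}
The \emph{height} $h(P)$ is the least $\alpha$ such that $P$ satisfies (CW) with
respect to $M_P$ and some $M_P$-partial level mapping into $\alpha$. The
\emph{length} of $P$ is $a(P)=|\CGL_P^2|$.
\end{definition}

Besides the basic theory of $\Pi^1_1$ sets \cite{Sac90}, we use the following
known facts.

\begin{enumerate}[(R1)]
\item For limit $\alpha$, each element of $\LL_\alpha$ is $\Sigma_1$-definable
in $\LL_\alpha$ from ordinals. The maps $\gamma\mapsto\LL_\gamma$ and
$\gamma\mapsto(\LL_\delta)_{\delta\leq\gamma}$ are uniformly $\Sigma_1$ over the
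limit levels above $\omega$. There is a first-order sentence which holds in
$\LL_\alpha$ if and only if $\alpha$ is admissible \cite{Dev84,RA74}.
\item From a $\Pi^1_1$ formula $\varphi(\bar v)$ one obtains effectively a
$\Sigma_1$ formula $\varphi^+(u,\bar v)$ such that, for $\beta$ admissible,
$0<\gamma<\beta$ and $\bar a\in\LL_\gamma$, we have
$\LL_\gamma\models\varphi(\bar a)$ if and only if
$\LL_\beta\models\varphi^+(\LL_\gamma,\bar a)$. This is the theorem of Barwise,
Gandy and Moschovakis \cite{BGM71}, in the uniform version of \cite{RA74}.
\item If $\rho$ is $\Pi^1_1$-reflecting, then $\LL_\rho$ is a
$\Sigma_1$-elementary substructure of $\LL_{\rho^+}$ \cite{RA74}.
\item Let $\Game\Sigma^0_2$ be the class of sets $\{n\mid$ the first player wins
the game on $\omega$ with payoff set $G_n\}$, where $G_n$ is $\Sigma^0_2$
uniformly in $n$. By a theorem of Solovay, these are exactly the sets
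$\{n\mid\langle k,n\rangle\in\lfp(\Theta)\}$ with $k\in\omega$ and $\Theta$
monotonic and $\Sigma^1_1$. The class is closed under recursive substitutions,
has a many-one complete member, and contains all $\Sigma^1_1$ and all $\Pi^1_1$
sets \cite{Mos09}.
\end{enumerate}

Two consequences of (R1) will be used repeatedly. First, every first-order
reflecting ordinal is admissible: successors and $\omega$ are clearly not
reflecting, and the totality of a cofinal $\Sigma_1$ function cannot reflect. So
we may always reflect to an \emph{admissible} ordinal above any given bound, by
adding a conjunct and a parameter. Second, if $\alpha>0$ is not
$\Gamma$-reflecting, then there are a $\Gamma$-formula $\varphi$ and ordinals
$\bar\varepsilon<\alpha$, including $0$, such that
\begin{equation}\label{eq:describe}
\alpha\text{ is the least }\beta>\bar\varepsilon\text{ with }
\LL_\beta\models\varphi(\bar\varepsilon).
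\end{equation}
For successors this is trivial. For limits, replace the parameters in a
counterexample to reflection by their $\Sigma_1$ definitions, which persist
upwards.

\section{Levels and Iterates}\label{sec:levels}

Given $P$, we write $I_\alpha=C_P\up\alpha$ and $J_\alpha=\CGL_P^2\up\alpha$. We
call $\alpha$ \emph{closed} if $F_P(I_\alpha)\subseteq I_\alpha^-$, that is, if
$I_{\alpha+1}^-=I_\alpha^-$.

\begin{lemma}\label{lem:iter}
The following hold for all $\alpha$ and all $X\subseteq B_P$.
\begin{enumerate}[(a)]
\item $I_{\alpha+1}^+=\CGL_P(B_P\setminus I_\alpha^-)$.
\item If $I_\alpha^+\subseteq X$, then $\CGL_P(X)\cap I_{\alpha+1}^-=\emptyset$.
\item If $\alpha$ is closed and $X\subseteq I_\alpha^+$, then
$B_P\setminus I_\alpha^-\subseteq\CGL_P(X)$, and therefore
$\CGL_P^2(X)\subseteq I_{\alpha+1}^+$.
\item $I_\alpha$ is an interpretation, and $I_\alpha^+\subseteq J_\alpha$.
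\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $S=S_P(I_\alpha)=I_{\alpha+1}^+$ contains $I_\alpha^+$. So each atom
in $S$ heads a ground clause with positive body atoms in $S$ and negated body
atoms in $I_\alpha^-$. Conversely, every set with this property is self-founded.

(b) Otherwise, take the least $\beta\leq\alpha$ for which there is some
$A\in\CGL_P(X)\cap F_P(I_\beta)$. Then $A$ heads a ground clause with positive
body atoms in $\CGL_P(X)$ and negated body atoms outside $X$. One of its body
literals is false in $I_\beta$. Since $I_\beta^+\subseteq X$, this literal is a
positive atom. It then lies in $\CGL_P(X)\cap F_P(I_\gamma)$ for some
$\gamma<\beta$, a contradiction.

(c) An atom outside $I_\alpha^-$ is not in $F_P(I_\alpha)$. So it heads a ground
clause with positive body atoms outside $I_\alpha^-$ and negated body atoms
outside $I_\alpha^+\supseteq X$. This gives the first inclusion, and the second
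follows by antitonicity and (a).

(d) We use induction, the limit case being clear. If $I_\alpha$ is an
interpretation, then so is $I_{\alpha+1}$, by (a) and by (b) with
$X=B_P\setminus I_\alpha^-$. If $I_\alpha^+\subseteq J_\alpha$, then
$\CGL_P(J_\alpha)\subseteq B_P\setminus I_\alpha^-$ by (b), and so
$I_{\alpha+1}^+\subseteq J_{\alpha+1}$ by antitonicity and (a). \qed
\end{proof}

The next lemma makes explicit what the argument for Theorem~\ref{theo:hitzler}
in \cite{Hit05} shows at each stage.

\begin{lemma}\label{lem:levels}
$P$ satisfies (CW) with respect to $I_\alpha$ and some level mapping into
$\alpha$. If $P$ satisfies (CW) with respect to an interpretation $I$ and a
level mapping into $\alpha$, then $I\subseteq I_\alpha$.
\end{lemma}

\begin{proof}
For $K\in I_\alpha$, let $l(K)$ be the least $\gamma$ with $K\in I_{\gamma+1}$.
Then (Ci) follows from Lemma~\ref{lem:iter}(a), and (Fii) from the definition of
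$F_P$.

Conversely, let $I$ and $l$ be given, and assume inductively that the literals
of $I$ of level less than $\gamma$ are in $I_\gamma$. By (Ci), the atoms in
$I^+$ of level $\gamma$ form a self-founded set with respect to $I_\gamma$. By
(Fii), the atoms in $I^-$ of level $\gamma$ are in $F_P(I_\gamma)$. So all
literals of $I$ of level $\gamma$ are in $I_{\gamma+1}$. \qed
\end{proof}

Since $S_P(M_P)=M_P^+$, the interpretation $M_P$ is a model. So
Lemma~\ref{lem:levels} gives the first half of Theorem~\ref{theo:hitzler},
together with
$$h(P)=|C_P|.$$
Lemma~\ref{lem:iter} with $\alpha=h(P)$ and $X=M_P^+$ gives
$\CGL_P(M_P^+)=B_P\setminus M_P^-$ and $\CGL_P^2(M_P^+)=M_P^+\subseteq J_{h(P)}$.
This proves the second half, together with $a(P)\leq h(P)$.

\begin{proposition}\label{prop:upper}
For every program $P$ we have $a(P)\leq h(P)\leq\sigma$. Moreover, there is a
first-order formula which defines $I_\beta$ over $\LL_\beta$ for all admissible
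$\beta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:levels}, a literal $K$ is in $I_{\beta+1}$ if and only if it
belongs to an interpretation which satisfies (CW) with a level mapping into
$\beta+1$. For limit $\beta>\omega$, such a mapping is given by two subsets of
$\LL_\beta$: the set of atoms of level $\beta$, and the graph of the rest of the
mapping. Condition (CW) is first-order in these data, as $\ground(P)$ is
recursive. So there is a $\Sigma^1_1$ formula $\psi_P$ such that, for all limit
$\beta>\omega$,
$$K\in I_{\beta+1}\quad\text{if and only if}\quad\LL_\beta\models\psi_P(K).$$
If $K\in I_{\sigma+1}$, then reflection gives an admissible $\beta<\sigma$ with
$K\in I_{\beta+1}\subseteq I_\sigma$. Hence $h(P)\leq\sigma$.

For admissible $\beta$, we have $K\in I_\beta$ if and only if
$\LL_\gamma\models\psi_P(K)$ for some limit $\gamma$ with $\omega<\gamma<\beta$.
This is first-order over $\LL_\beta$ by (R1) and (R2). \qed
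\end{proof}

\section{Operators with Prescribed Closure Ordinals}\label{sec:names}

We next construct operators which count through the ordinals, one per step, and
which can be stopped at a chosen point. For this we need to refer to ordinals by
natural numbers.

A property $Q(\bar n,\beta)$ of numbers and an ordinal is \emph{$\Sigma^1_1$ in
the codes} if some $\Sigma^1_1$ relation $Q(\bar n,W)$ agrees with it whenever
$W$ is a well-ordering of type $\beta$. Ordinals below $\beta$ are then
represented by points of $W$. Recursion along $W$ yields a copy on $\omega$ of
the structures $\LL_\gamma$, $\gamma\leq\beta$, together with their satisfaction
relations, and being such a copy is an arithmetical condition. Call a statement
\emph{elementary at $\beta$} if it is built from arithmetic and these
satisfaction relations by connectives and by quantifiers over $\omega$ and
$\beta$. Elementary statements are $\Sigma^1_1$ in the codes. So are the
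statements $\LL_\gamma\models\varphi(\bar\varepsilon)$ for $\gamma\leq\beta$ and
$\Sigma^1_1$ formulae $\varphi$, uniformly in $\varphi$. Being $\Sigma^1_1$ in
the codes is preserved by conjunction, disjunction, and quantification over
$\omega$ and $\beta$.

\begin{definition}
A \emph{name} is a number $n$ coding a sequence $(\varphi_1,\dots,\varphi_k)$,
$k\geq 0$, of $\Sigma^1_1$ formulae, where the free variables of $\varphi_i$ are
among $v_0,\dots,v_{i-1}$. Put $\beta_0=0$, and let $\beta_i$ be the least
ordinal above $\beta_{i-1}$ with
$\LL_{\beta_i}\models\varphi_i(\beta_0,\dots,\beta_{i-1})$. Suppose that all
$\beta_i$ exist and that, for each $i\geq1$, $\varphi_i$ is first-order or
$\beta_i$ is admissible. Then the \emph{value} of $n$ is $\|n\|=\beta_k$. For
all other numbers $n$ we put $\|n\|=\infty$.
\end{definition}

\begin{lemma}\label{lem:names}
\begin{enumerate}[(a)]
\item Every ordinal below $\sigma$ is the value of a name, but $\sigma$ is not.
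\item The property $\|n\|=\beta$ is $\Sigma^1_1$ in the codes.
\item For $\beta$ admissible or $\beta=\omega$, the relation $\|n\|=\delta$
between numbers $n$ and ordinals $\delta<\beta$ is elementary at $\beta$,
uniformly in $\beta$.
\item If $\rho\leq\sigma$ is admissible, then $\LL_{\rho^+}$ contains a
well-ordering of a subset of $\omega$ of type $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $\alpha$ with $0<\alpha<\sigma$, choose a $\Sigma^1_1$ formula and
parameters as in \eqref{eq:describe}. If $\alpha$ is not admissible, choose a
first-order formula. Given $\beta<\sigma$, close $\{\beta\}$ under taking these
parameters. By induction on $\beta$, the result is a finite set
$0=\beta_0<\dots<\beta_k=\beta$. The formulae chosen for $\beta_1,\dots,\beta_k$,
with their variables renamed, form a name with value $\beta$. If a name had
value $\beta_k=\sigma$, then its last formula would reflect to an ordinal
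between $\beta_{k-1}$ and $\sigma$, contrary to the definition of $\beta_k$.

(b) We guess $0=\beta_0<\dots<\beta_k=\beta$. That $\varphi_i$ holds in
$\LL_{\beta_i}$ is $\Sigma^1_1$ in the codes. It remains to say that it fails in
$\LL_\gamma$ whenever $\beta_{i-1}<\gamma<\beta_i$. If $\varphi_i$ is
first-order, this is elementary. Otherwise we require $\beta_i$ to be
admissible, and then it is elementary by (R2), applied in $\LL_{\beta_i}$.

(c) If $\beta$ is admissible, then by (R2) all the satisfaction statements
involved can be evaluated by first-order formulae in $\LL_\beta$. A name with a
finite value contains only first-order formulae.

(d) The satisfaction relations of the $\LL_\gamma$, $\gamma\leq\rho$, form an
element of $\LL_{\rho^+}$. Hence so does the relation in (c) for $\beta=\rho$.
Take the least name of each ordinal below $\rho$, and order these names by their
values. \qed
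\end{proof}

Let $N(n,W)$ be a $\Sigma^1_1$ relation as provided by (b), and put
$$R_\beta=\{\langle x,y\rangle\mid\|y\|<\beta,\text{ and }x=y\text{ or }
\|x\|<\|y\|\}.$$
These sets are different from $\omega$, are continuous at limits, and increase
strictly up to $R_\sigma=R_{\sigma+1}$. For $\beta\leq\sigma$, every linear
ordering contained in $R_\beta$ is a well-ordering, and by (a) the types of
these orderings are exactly the ordinals $\gamma\leq\beta$.

Let $Q$ and $E$ be properties of ordinals which are $\Sigma^1_1$ in the codes.
Define $\Theta_{Q,E}(R)$ to be the set of all $\langle x,y\rangle$ for which
there is a linear ordering $W\subseteq R$ such that
\begin{itemize}
\item $E(W)$ holds, or
\item $Q(W)$ and $N(y,W)$ hold, and either $x=y$, or $N(x,W')$ holds for the
initial segment $W'$ below some point of $W$.
\end{itemize}
This operator is monotonic and $\Sigma^1_1$. For $\beta\leq\sigma$ we have
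\begin{equation}\label{eq:clock}
\Theta_{Q,E}(R_\beta)=
\begin{cases}
\omega & \text{if $E(\gamma)$ for some $\gamma\leq\beta$,}\\
\{\langle x,y\rangle\in R_{\beta+1}\mid Q(\|y\|)\} & \text{otherwise.}
\end{cases}
\end{equation}
So the iterates are the sets $R_\beta$, until a failure of $Q$ stops the
iteration or a success of $E$ makes it jump to $\omega$. We write $\top$ and
$\bot$ for the properties which hold always and never.

\begin{proposition}\label{prop:operators}
Let $\lambda<\sigma$ be a limit ordinal.
\begin{enumerate}[(a)]
\item There are monotonic $\Sigma^1_1$ operators with closure ordinals $\sigma$
and $\lambda+1$.
\item If $\lambda$ is not $\Pi^1_1$-reflecting, then there are a monotonic
$\Sigma^1_1$ operator $\Theta$ with $|\Theta|=\lambda$ and an upward closed
$\Sigma^1_1$ class $\mathcal Z$ of subsets of $\omega$ such that
$\Theta\up\lambda\in\mathcal Z$ and $\Theta\up\beta\notin\mathcal Z$ for all
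$\beta<\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\|n\|=\lambda$. For (a), take $\Theta_{\top,\bot}$ and $\Theta_{\top,E}$,
where $E(\beta)$ says that $\|n\|=\beta$. For (b) we distinguish two cases.

(Case i) $\lambda$ is admissible. Describe $\lambda$ as in \eqref{eq:describe}
by a $\Pi^1_1$ formula $\varphi$ and parameters $\bar\varepsilon$, and fix names
for the parameters. Let $Q(\beta)$ say that one of the following holds: $\beta$
is not admissible; $\beta$ is admissible and one of the fixed names has no value
below $\beta$; the fixed names have values $\bar\delta<\beta$ and
$\LL_\beta\models\lnot\varphi(\bar\delta)$. By Lemma~\ref{lem:names}, $Q$ is
$\Sigma^1_1$ in the codes. It holds below $\lambda$ and fails at $\lambda$. So
$\Theta=\Theta_{Q,\bot}$ has closure ordinal $\lambda$, with
$\Theta\up\beta=R_\beta$ for $\beta\leq\lambda$. Let $\mathcal Z$ consist of the
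sets which contain a linear ordering $W$ with $N(n,W)$.

(Case ii) $\lambda$ is not admissible. We will find properties $E_m(\beta)$,
$\Sigma^1_1$ in the codes uniformly in $m\in\omega$, such that each $E_m$ first
holds at some $\beta_m<\lambda$, and $\sup_m\beta_m=\lambda$. Given these, let
$$\Theta(X)=\left\{\langle m,i\rangle\mid
i\in\Theta_{\top,E_m}(\{j\mid\langle m,j\rangle\in X\})\right\}.$$
By \eqref{eq:clock}, the $m$th column of $\Theta\up\beta$ is $R_\beta$ for
$\beta\leq\beta_m$, and $\omega$ afterwards. So $\Theta$ and
$\mathcal Z=\{\omega\}$ are as required.

If $\lambda=\omega$, let $E_m(\beta)$ say that $\beta=m$. Otherwise, let
$\gamma<\lambda$ be least such that some function $f$ which is $\Sigma_1$ over
$\LL_\lambda$ maps $\gamma$ cofinally into $\lambda$. Then $\gamma$ is a limit
ordinal. By (R1), $f(\delta)=\eta$ is defined by a $\Sigma_1$ formula
$\psi(\delta,\eta,\bar\varepsilon)$ with ordinal parameters. For
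$\delta<\gamma$, let $t(\delta)$ be the least $\beta>\gamma,\bar\varepsilon$
with $\LL_\beta\models\exists\eta\,\psi(\delta,\eta,\bar\varepsilon)$. Then
$f(\delta)<t(\delta)<\lambda$, and $t$ is $\Sigma_1$ over $\LL_\lambda$. By
minimality of $\gamma$, $t$ is bounded on each proper initial segment of
$\gamma$.

We claim that $\gamma$ is $\omega$ or admissible. If not, there are
$\gamma'<\gamma$ and a cofinal $g:\gamma'\to\gamma$ which is definable over
$\LL_\gamma$, so that $g\in\LL_\lambda$. Map $\delta'<\gamma'$ to the least
$\beta>\gamma,\bar\varepsilon$ with
$\LL_\beta\models\forall\delta<g(\delta')\,\exists\eta\,
\psi(\delta,\eta,\bar\varepsilon)$. By the boundedness just noted, this gives a
function into $\lambda$. It is cofinal and $\Sigma_1$ over $\LL_\lambda$, which
contradicts the minimality of $\gamma$.

Now fix names for $\gamma$ and $\bar\varepsilon$. Let $E_m(\beta)$ say that the
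values $\gamma,\bar\varepsilon$ of these names are below $\beta$, and that either
$m$ has no value below $\gamma$, or $\|m\|=\delta<\gamma$ and
$\LL_\beta\models\exists\eta\,\psi(\delta,\eta,\bar\varepsilon)$. This is
$\Sigma^1_1$ in the codes by Lemma~\ref{lem:names}(b), and by
Lemma~\ref{lem:names}(c) applied at $\gamma$. We have $\beta_m=t(\|m\|)$ if
$\|m\|<\gamma$, and $\beta_m=\max(\gamma,\bar\varepsilon)+1$ otherwise. Every
$\delta<\gamma$ has a name, so $\sup_m\beta_m=\lambda$. \qed
\end{proof}

\section{Gaps}\label{sec:gaps}

We now show that certain ordinals cannot occur. We need the following effective
instance of the second reflection theorem of descriptive set theory
\cite[Theorem 35.16]{Kec95}, and include a proof.

\begin{lemma}\label{lem:separation}
Let $z\subseteq\omega$, let $\Theta$ be monotonic and $\Sigma^1_1$, and let $M$
be a $\Sigma^1_1(z)$ set with $\Theta(M)\subseteq M$. For each $n_0\notin M$
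there is a $\Delta^1_1(z)$ set $X$ with $\Theta(X)\subseteq X$ and
$n_0\notin X$.
\end{lemma}

\begin{proof}
Let $\WO$ be the $\Pi^1_1(z)$-complete set of indices of $z$-recursive
well-orderings. Let $o(e)$ be the order type of $e\in\WO$, and $o(e)=\infty$ for
$e\notin\WO$. Choose a recursive $f$ such that $n\notin M$ if and only if
$f(n)\in\WO$, and put
$$U_e=\{n\mid f(n)\in\WO\text{ and }o(f(n))<o(e)\}.$$
The relation $n\in U_e$ is $\Pi^1_1(z)$. For $e\in\WO$ the set $U_e$ is
$\Delta^1_1(z)$, uniformly in $e$, while $U_e=\omega\setminus M$ for
$e\notin\WO$.

Fix $e\in\WO$. The set of all $e'$ with
$U_e\cap\Theta(\omega\setminus U_{e'})=\emptyset$ is $\Pi^1_1(z)$, because
$n\in\Theta(\omega\setminus U_{e'})$ says that $n\in\Theta(Y)$ for some $Y$
disjoint from $U_{e'}$. It contains every $e'\notin\WO$, as
$\Theta(M)\subseteq M$. Since $\WO$ is not $\Sigma^1_1(z)$, it also contains some
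$e'\in\WO$, and by monotonicity we may take $o(e')\geq o(e)$.

All these requirements on $(e,e')$ are $\Pi^1_1(z)$. Choose $e_0\in\WO$ with
$n_0\in U_{e_0}$. By $\Pi^1_1$ uniformization on $\omega$, there is a
$\Delta^1_1(z)$ sequence $e_0,e_1,\dots$ in $\WO$ with $o(e_k)\leq o(e_{k+1})$
and $U_{e_k}\cap\Theta(\omega\setminus U_{e_{k+1}})=\emptyset$. By boundedness,
there is $e\in\WO$ with $o(e)=\sup_k o(e_k)$. Then $U_e=\bigcup_k U_{e_k}$, and
$X=\omega\setminus U_e$ is as required. \qed
\end{proof}

\begin{theorem}\label{theo:gaps}
Let $P$ be a program and let $\rho\leq\sigma$ be $\Pi^1_1$-reflecting. If
$h(P)\leq\rho+2$ or $a(P)\leq\rho$, then $a(P)\leq h(P)<\rho$.
\end{theorem}

\begin{proof}
Note first that
\begin{equation}\label{eq:stop}
\text{if $\alpha$ is closed and $M_P^+\subseteq I_\alpha$, then }h(P)\leq\alpha,
\end{equation}
since then $I_{\alpha+1}=I_\alpha$. The proof has three steps.

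(1) \emph{The ordinal $\rho$ is closed, and the set $\Delta$ of closed
admissible ordinals below $\rho$ has order type $\rho$.}

Let $A\in F_P(I_\rho)$. By Proposition~\ref{prop:upper}, this is a first-order
statement about $\LL_\rho$. So $A\in F_P(I_\beta)$ for some admissible
$\beta<\rho$, and hence $A\in I_\rho^-$. Thus $\rho$ is closed. Being closed is
also first-order over admissible levels, so $\Delta$ is unbounded in $\rho$.
Moreover, $\Delta\cap\beta$ is uniformly definable over $\LL_\beta$ for
admissible $\beta\leq\rho$. Suppose that $\Delta$ has order type $\tau<\rho$.
Then $\LL_\rho$ satisfies the $\Pi^1_1$ statement that no strictly increasing
function maps $\Delta$ into an ordinal below $\tau$. Reflecting it to an
admissible $\beta$ with $\tau<\beta<\rho$, we find that $\Delta\cap\beta$ has
order type at least $\tau$. This is impossible for a proper initial segment of
$\Delta$.

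(2) \emph{If $a(P)\leq\rho$, then $h(P)\leq\rho$.}

Let $(\beta_\xi)_{\xi<\rho}$ enumerate $\Delta$ in increasing order. By
induction and Lemma~\ref{lem:iter}(c),
$$J_\xi=\bigcup_{\eta<\xi}\CGL_P^2(J_\eta)
\subseteq\bigcup_{\eta<\xi}I_{\beta_\eta+1}^+\subseteq I_{\beta_\xi}^+$$
for all $\xi<\rho$. So $M_P^+=J_\rho\subseteq I_\rho$, and \eqref{eq:stop}
applies.

(3) \emph{If $h(P)\leq\rho+2$, then $h(P)<\rho$.}

The idea is to approximate $M_P$ from above. For admissible $\beta$, let
$H_\beta$ be the set of literals which belong to every $X\subseteq\omega$ with
$X\in\LL_\beta$ and $C_P(X)\subseteq X$. Then $M_P\subseteq H_\beta$. There is a
$\Pi^1_1$ formula $\theta(X)$ which expresses $C_P(X)\subseteq X$ over every
limit level $\LL_\gamma$, $\gamma>\omega$, containing $X$. So by (R2), a literal
$K$ lies outside $H_\beta$ if and only if $\LL_\beta$ satisfies the $\Sigma_1$
statement
\begin{quote}
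there are a limit ordinal $\gamma>\omega$ and a set $X\subseteq\omega$ in
$\LL_\gamma$ such that $K\notin X$ and $\theta^+(\LL_\gamma,X)$.
\end{quote}
In particular, $H_\beta$ is uniformly first-order definable over $\LL_\beta$,
and $H_\rho=H_{\rho^+}$ by (R3).

We claim that $H_\rho=M_P$. By Lemma~\ref{lem:names}(d), there is a
well-ordering $W\in\LL_{\rho^+}$ of type $\rho$. By Lemma~\ref{lem:levels}, the
set $M_P=I_{\rho+2}$ is $\Sigma^1_1(W)$. If $K\notin M_P$, then
Lemma~\ref{lem:separation} gives a $\Delta^1_1(W)$ set $X$ with
$C_P(X)\subseteq X$ and $K\notin X$. Every $\Delta^1_1(W)$ set belongs to the
admissible set $\LL_{\rho^+}$. Hence $K\notin H_{\rho^+}=H_\rho$, which proves
the claim.

Since $\rho$ is closed, Lemma~\ref{lem:iter}(a) now yields
$$H_\rho^+=I_{\rho+2}^+=\CGL_P(B_P\setminus I_{\rho+1}^-)
=\CGL_P(B_P\setminus I_\rho^-).$$
So $H_\rho^+$ is self-founded with respect to $I_\rho$. This is a first-order
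statement about $\LL_\rho$. By reflection, $H_\beta^+$ is self-founded with
respect to $I_\beta$ for some admissible $\beta<\rho$. Therefore
$M_P^+\subseteq H_\beta^+\subseteq I_{\beta+1}$. Any $\alpha\in\Delta$ above
$\beta$ satisfies the hypothesis of \eqref{eq:stop}, and so $h(P)<\rho$. \qed
\end{proof}

\section{Programs of Prescribed Height and Length}\label{sec:programs}

From now on, the only constant is $0$ and the only function symbol is the unary
$s$. We identify $s^n(0)$ with $n$. Every primitive recursive relation can be
defined by definite clauses, by translating the recursion equations of its
characteristic function one by one. The ground instances of these clauses admit
no infinite chain of dependencies, so their least and greatest fixed points
agree.

Let $\Theta$ be monotonic and $\Sigma^1_1$. By Kleene's normal form and
monotonicity, there is a primitive recursive family of trees $T_n$ on
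$\{0,1\}\times\omega$ such that $n\in\Theta(Y)$ if and only if $T_n$ has an
infinite branch $(y,g)$ with $y^{-1}(1)\subseteq Y$. Code nodes by numbers in
such a way that $0$ codes the empty node and $1$ codes no node. Fix a primitive
recursive function $\kappa$ with $\kappa(k)\leq k$ which takes every value
infinitely often. For $j\in\{0,1\}$, let $e_j(n,t,t',i)$ hold if $t'$ codes a
node $(y,g)\in T_n$ of some length $k+1$, $t$ codes its restriction to length
$k$, $i=\kappa(k)$, and $y(i)=j$.

The \emph{module} $\Mod(\Theta,q,p)$, with input $q$ and output $p$, consists of
definite clauses for $e_0$ and $e_1$ together with
\begin{align*}
p(x)&\gets b(x,0),\\
b(x,t)&\gets e_0(x,t,t',i),\ b(x,t'),\\
b(x,t)&\gets e_1(x,t,t',i),\ \lnot q(i),\ b(x,t').
\end{align*}
When several modules are combined, all their predicates other than the inputs
and outputs are kept distinct.

For $Y\subseteq\omega$, let $D(Y)$ be the greatest fixed point of the reduct of
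the module in which exactly the literals $\lnot q(i)$ with $i\in Y$ count as
true. Along any branch, every position $i$ is inspected infinitely often. So
$b(n,t)\in D(Y)$ if and only if $t$ codes a node on an infinite branch $(y,g)$
of $T_n$ with $y^{-1}(1)\subseteq Y$. In particular,
\begin{equation}\label{eq:module}
p(n)\in D(Y)\iff n\in\Theta(Y),\qquad
b(n,t)\in D(Y)\implies n\in\Theta(Y).
\end{equation}
The remaining atoms of $D(Y)$ do not depend on $Y$.

Let $P(\Theta)$ consist of $\Mod(\Theta,q,p)$, the clauses
$$q(x)\gets\lnot p(x),\qquad b(x,t)\gets\lnot q(x),\qquad u\gets\lnot u,$$
and a \emph{guard} $r(\bar x)\gets\lnot u$ for each predicate $r\neq q$ of the
module. The guards prevent auxiliary atoms from becoming false, and the second
clause makes all atoms $b(n,t)$ true soon after $p(n)$. Thus auxiliary atoms
cannot prolong the iteration in an uncontrolled way.

\begin{lemma}\label{lem:simulation}
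Let $\Theta$ be monotonic and $\Sigma^1_1$, let $P=P(\Theta)$, and let $\lambda$
be a limit ordinal.
\begin{enumerate}[(a)]
\item $p(n)\in M_P$ if and only if $n\in\lfp(\Theta)$.
\item If $|\Theta|=\lambda$, then $h(P)=a(P)=\lambda$.
\item If $|\Theta|=\lambda+1$, then $h(P)=\lambda+3$.
\item If $|\Theta|=\lambda$ and $\mathcal Z$ is as in
Proposition~\ref{prop:operators}(b), then some extension of $P$ has height and
length $\lambda+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D^*(Y)=D(Y)\cup\{p(n),b(n,t)\mid n\in Y,\ t\in\omega\}$. By
\eqref{eq:module}, $p(n)\in D^*(\Theta\up\xi)$ if and only if
$n\in\Theta\up(\xi+1)$.

By induction, $u$ is neither true nor false in any $I_\alpha$. So no guarded
atom is ever false, and no $q(n)$ is ever true. Let
$Y_\alpha=\{n\mid\lnot q(n)\in I_\alpha\}$. By Lemma~\ref{lem:iter}(a) and the
definition of $F_P$,
$$I_{\alpha+1}^+=D^*(Y_\alpha),\qquad Y_{\alpha+1}=\{n\mid p(n)\in I_\alpha\}.$$
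Induction on $\xi$ now gives
$$Y_{2\xi}=Y_{2\xi+1}=\Theta\up\xi,\qquad
I_{2\xi+1}^+=I_{2\xi+2}^+=D^*(\Theta\up\xi).$$
Here $2\xi$ is the ordinal product, so that $2\lambda=\lambda$. This proves (a).

Next, let $X\subseteq B_P$ with $u\notin X$. Then $\CGL_P(X)$ contains $u$ and
all guarded atoms, and it contains $q(n)$ exactly if $p(n)\notin X$. Hence
$\CGL_P^2(X)=D^*(\{n\mid p(n)\in X\})$, and by induction
$J_{\xi+1}=D^*(\Theta\up\xi)$.

(b) If $p(n)$ or $b(n,t)$ is in $D^*(\Theta\up\lambda)$, then
$n\in\Theta\up\lambda$ by \eqref{eq:module}. So $n\in\Theta\up\xi$ for some
$\xi<\lambda$, and the atom is already in $D^*(\Theta\up\xi)$. Thus
$I_{\lambda+1}=I_\lambda$ and $J_{\lambda+1}=J_\lambda$. Neither iteration stops
earlier, since new atoms $p(n)$ appear cofinally often.

(c) The sets $Y_\alpha$ are constant from $\lambda+2$ on, so $I_\alpha$ is
constant from $\lambda+3$ on. For
$n\in\Theta\up(\lambda+1)\setminus\Theta\up\lambda$, the atom $b(n,1)$ is in
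$I_{\lambda+3}$. It is not in $I_{\lambda+2}$, because $1$ codes no node.

(d) Let $\Theta'(Y)=\omega$ for $Y\in\mathcal Z$, and $\Theta'(Y)=\emptyset$
otherwise. Add $\Mod(\Theta',q,p')$, with guards for all new predicates. This
does not affect the old atoms. Let $D'$ be the analogue of $D$ for the new
module. Then $I_{\alpha+1}$ gains exactly $D'(Y_\alpha)$, and $J_{\xi+1}$ gains
exactly $D'(\Theta\up\xi)$. Both are constant once the index reaches $\lambda$.
By \eqref{eq:module}, $p'(0)$ first appears in $I_{\lambda+1}$ and in
$J_{\lambda+1}$. \qed
\end{proof}

Although $\rho+1$ is never a height when $\rho$ is $\Pi^1_1$-reflecting, it can
be a length. The reason is that a single application of $\CGL_P^2$ can also
carry out a $\Pi^1_1$ test.

\begin{lemma}\label{lem:plusone}
For each admissible $\rho<\sigma$ there is a program of length $\rho+1$.
\end{lemma}

\begin{proof}
Let $\|n_0\|=\rho$. Let $V(i,\beta)$ say that $\beta$ is not admissible or
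$i\notin R_\beta$. This is $\Sigma^1_1$ in the codes by
Lemma~\ref{lem:names}(c). Define $\Theta(R)$ to consist of
\begin{itemize}
\item all $\langle0,x,y\rangle$ with $\langle x,y\rangle\in\Theta_{\top,\bot}(R)$,
and
\item all $\langle1,y,i\rangle$ such that $N(y,W)$ and $V(i,W)$ hold for some
linear ordering $W\subseteq R$.
\end{itemize}
Define $\Lambda(X)$ to be the set of all $\langle x,y\rangle$ such that
$\langle0,x,y\rangle\in X$ and no linear ordering
$W\subseteq\{i\mid\langle1,y,i\rangle\notin X\}$ satisfies $N(n_0,W)$. Then
$\Theta$ and $\Theta^\circ(Y)=\omega\setminus\Lambda(\omega\setminus Y)$ are
monotonic and $\Sigma^1_1$.

For $\xi\leq\rho+1$, put $X_\xi=\bigcup_{\eta<\xi}\Theta(R_\eta)$. Then
$\langle0,x,y\rangle\in X_\xi$ if and only if $\langle x,y\rangle\in R_\xi$. If
$\|y\|<\xi$, the set $\{i\mid\langle1,y,i\rangle\notin X_\xi\}$ is $R_{\|y\|}$
when $\|y\|$ is admissible, and is empty otherwise. So all linear orderings
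contained in it are well-orderings, and one of them has type $\rho$ exactly if
$\|y\|=\rho$. Therefore
$$\Lambda(X_\xi)=R_{\min(\xi,\rho)}.$$

Let $P$ consist of $u\gets\lnot u$, the module $\Mod(\Theta,q,p)$, and the
module $\Mod(\Theta^\circ,p,q)$ with $\lnot u$ added to the body of each of its
clauses. Let $X\subseteq B_P$ with $u\notin X$, and put
$X^p=\{n\mid p(n)\in X\}$. Then $u\in\CGL_P(X)$. By \eqref{eq:module} for the
second module, $q(n)\in\CGL_P(X)$ if and only if
$n\in\Theta^\circ(\omega\setminus X^p)$, that is, $n\notin\Lambda(X^p)$. In the
next application of $\CGL_P$, only the first module survives. So
$\CGL_P^2(X)=D(\Lambda(X^p))$, where $D$ refers to the first module.

By induction, $J_\xi^p=X_\xi$ and $J_{\xi+1}=D(R_{\min(\xi,\rho)})$ for all
$\xi\leq\rho+1$. Hence $J_{\rho+2}=J_{\rho+1}$, while
$p(\langle0,n_0,n_0\rangle)\in J_{\rho+1}\setminus J_\rho$. \qed
\end{proof}

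\begin{lemma}\label{lem:successor}
If $\beta+1$ is the height of a program, then so is $\beta+2$. The same holds
for lengths.
\end{lemma}

\begin{proof}
Let $h(P)=\beta+1$, and choose $K\in I_{\beta+1}\setminus I_\beta$. Add a clause
whose head is a new atom $z$ and whose body is the complement of $K$. Then $z$
is never true, and it is first false in $I_{\beta+2}$.

Let $a(P)=\beta+1$, and choose $A\in J_{\beta+1}\setminus J_\beta$. Add
$z\gets\lnot A$ and $z'\gets\lnot z$, with new atoms $z$ and $z'$. For all $\xi$
we have $A\in\CGL_P(M_P^+)\subseteq\CGL_P(J_\xi)$, so $z$ enters no iterate.
Further, $z'\in J_{\xi+1}$ if and only if $A\in J_\xi$. So $z'$ first appears in
$J_{\beta+2}$. \qed
\end{proof}

We can now give the sharp form of Theorem~\ref{theo:hitzler}.

\begin{theorem}\label{theo:main}
Let $\sigma$ be the least $\Sigma^1_1$-reflecting ordinal, and let $P$ range
over finite normal programs, with function symbols allowed.
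\begin{enumerate}[(i)]
\item $M_P$ is the greatest model $I$ such that $P$ satisfies (CW) with respect
to $I$ and an $I$-partial level mapping into $\sigma$. An ordinal $\alpha$ is
the height of some program if and only if $\alpha\leq\sigma$ and
$\alpha\notin\{\rho,\rho+1,\rho+2\}$ for every $\Pi^1_1$-reflecting $\rho$.
\item With $J=\CGL_P^2\up\sigma$, we have
$M_P=J\cup\lnot(B_P\setminus\CGL_P(J))$. An ordinal $\alpha$ is the length of
some program if and only if $\alpha\leq\sigma$ and $\alpha$ is not
$\Pi^1_1$-reflecting.
\item A set of numbers has the form $\{n\mid r(s^n(0))\in M_P\}$, for some
program $P$ and predicate $r$, if and only if it is in $\Game\Sigma^0_2$.
\end{enumerate}
In particular, $\sigma$ cannot be replaced by a smaller ordinal in (i) or (ii).
All the ordinals and sets listed are realized by programs with one constant and
one unary function symbol.
\end{theorem}

\begin{proof}
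The first statements of (i) and (ii) follow from Theorem~\ref{theo:hitzler} and
Proposition~\ref{prop:upper}. Proposition~\ref{prop:upper} and
Theorem~\ref{theo:gaps} show that no ordinals other than those listed occur. It
remains to realize the listed ones.

The program $u\gets\lnot u$ has height and length $0$, and a single ground fact
has height and length $1$. Lemma~\ref{lem:successor} gives all other finite
values. The value $\sigma$ is both a height and a length by
Proposition~\ref{prop:operators}(a) and Lemma~\ref{lem:simulation}(b). Every
remaining ordinal is $\lambda+k$ with $\lambda<\sigma$ a limit and $k<\omega$.

(Case i) $\lambda$ is not $\Pi^1_1$-reflecting. Then $\lambda$ and $\lambda+1$
are heights and lengths, by Proposition~\ref{prop:operators}(b) and
Lemma~\ref{lem:simulation}(b),(d). Lemma~\ref{lem:successor} gives all
$\lambda+k$.

(Case ii) $\lambda$ is $\Pi^1_1$-reflecting. Then $\lambda+3$ is a height by
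Proposition~\ref{prop:operators}(a) and Lemma~\ref{lem:simulation}(c), and
$\lambda+1$ is a length by Lemma~\ref{lem:plusone}. Lemma~\ref{lem:successor}
gives the heights $\lambda+k$ for $k\geq3$ and the lengths $\lambda+k$ for
$k\geq1$.

For (iii), note that $M_P$ is the least fixed point of the monotonic
$\Sigma^1_1$ operator $C_P$. So the sets in question are in $\Game\Sigma^0_2$ by
(R4). Conversely, by (R4) every $\Game\Sigma^0_2$ set is
$\{n\mid\langle k,n\rangle\in\lfp(\Theta)\}$ for suitable $k$ and $\Theta$.
Extend $P(\Theta)$ by $r(x)\gets c(x,y),p(y)$ and by definite clauses which
define $c(x,y)$ as $y=\langle k,x\rangle$. Then apply
Lemma~\ref{lem:simulation}(a). \qed
\end{proof}

\begin{corollary}
There is a program $P$ such that $M_P$ is many-one complete for
$\Game\Sigma^0_2$. No computable function maps each ground literal $K$ of $P$ to
a program $P'$ and a ground literal $K'$ in such a way that $K\in M_P$ exactly
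if $K'$ is in the well-founded model of $P'$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theo:main}(iii) to a complete set. Then every $\Sigma^1_1$
set reduces to $M_P$, so $M_P$ is not $\Pi^1_1$. But membership in the
well-founded model is $\Pi^1_1$, uniformly in the program \cite{Sch95}. \qed
\end{proof}

\section{Related Work}

The maxwf model and Theorem~\ref{theo:hitzler} are due to Hitzler \cite{Hit05}.
Semantics which prefer truth also arise in the parametrized framework of Loyer,
Spyratos and Stamate \cite{LSS03}, and in justification theory as the
co-well-founded branch evaluation \cite{DBS15,MHBD22}. We do not know of an
earlier determination of the ordinals involved, or of the expressive power over
infinite Herbrand universes.

Such questions have been studied for other semantics. Blair \cite{Bla82} showed
that the greatest fixed point of a definite program can be
$\Sigma^1_1$-complete, and that reaching it can take $\ock$ steps. Our modules
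rest on the same connection between infinite derivations and branches of trees.
Bagai, Bezem and van Emden \cite{BBE89} studied which ordinals occur in this
downward iteration. The well-founded semantics was analysed by Schlipf
\cite{Sch95} and by Cenzer and Remmel \cite{CR12}.

For abstract operators, Richter and Aczel \cite{RA74} identified $\sigma$ as the
supremum of the closure ordinals of $\Sigma^1_1$ inductive definitions, and
Grilliot's work \cite{Gri71} shows that monotonic definitions reach as far.
Spectra of closure ordinals, and gaps in them, were considered by Aanderaa
\cite{Aan74} and Cenzer \cite{Cen74}. Notations for ordinals by non-reflecting
formulae, and the use of reflection to exclude a closure ordinal, come from this
line of work. What we add is the complete classification for programs. It
depends on the structure of $C_P$ and $\CGL_P^2$: by
Proposition~\ref{prop:operators}(a), $\rho+1$ is the closure ordinal of a
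monotonic $\Sigma^1_1$ operator for every $\Pi^1_1$-reflecting $\rho<\sigma$,
yet no program has height $\rho+1$ or $\rho+2$.

\section{Conclusions and Further Work}

We have replaced the unspecified ordinals in both halves of Hitzler's theorem by
the optimal bound $\sigma$, and have determined all values which occur for
finite programs. This also shows where the analogy with the well-founded
semantics ends. Least fixed points of reducts are reached in $\omega$ steps,
whereas their greatest fixed points can express existential quantification over
sets, and recursion through negation iterates this quantification.

Our programs use body variables which do not occur in the head, and some such
feature is necessary. Without these variables, each ground atom heads only
finitely many ground clauses. The greatest self-founded set is then reached
after $\omega$ downward steps, so $C_P$ is arithmetical, and the height is at
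most $\ock$ by Spector's theorem on monotonic $\Pi^1_1$ inductions \cite{Sac90}.
It would be interesting to know which other syntactic restrictions lower the
bound. We also leave open which heights occur for programs with a total maxwf
model, since our constructions rely on an undefined atom.

\end{document}
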